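# Strong Convergence and Residual Rates by Reordered Cyclic Methods for Strict Pseudocontractions and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N\ge2$ strict pseudocontractions and a monotone equilibrium problem in a Hilbert space have a common solution, the nearest one being at distance $D$ from the starting point. We study methods which form only convex combinations and make $k$ sweeps through the mappings, using $r\le\min\{k,N\}$ visiting orders fixed in advance. Their best worst-case root mean square residual is of order $D/\sqrt{rk}$. This holds up to a constant depending on $\delta>0$ when $r\le N^{1-\delta}$, and up to a factor $O(\log N)$ in general. The upper bound is attained by an explicit, strongly convergent algorithm. For $k\le N^{1-\delta}$ it stores $O(1/\delta)$ vectors and has residual $O(D/(\delta k))$, a rate which no deterministic algorithm improves in infinite dimensions. If reflections and $O(N)$ stored vectors are allowed, a single cyclic order attains the optimal deterministic rate $D/k+D/\sqrt{Nk}$. Deterministic parallel algorithms cannot improve on $D/\sqrt k$.

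## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. For $f:C\times C\to\mathbb R$, write $EP(f)$ for the set of $x\in C$ with

$$f(x,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Given $\kappa\in[0,1)$, one calls $S:C\to C$ a $\kappa$-strict pseudocontraction [1] when

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.\tag{1.2}$$

Let $S_1,\dots,S_N$, $N\ge2$, be such mappings, with fixed point sets $F(S_i)$. Let $f$ satisfy (A1)–(A4) of Section 2, and assume that

$$F=EP(f)\cap\bigcap_{i=1}^NF(S_i)\ne\emptyset .$$

Put $U_i=\kappa I+(1-\kappa)S_i$, and let $U_0$ be a resolvent of $f$. We measure the error of $x\in C$ by

$$\operatorname{Res}(x)=\Big(\|x-U_0x\|^2+\frac1N\sum_{i=1}^N\|x-U_ix\|^2\Big)^{1/2}.\tag{1.3}$$

We use the following notation and terms.

1. The starting point is $u\in C$, and $p=P_Fu$, $D=\|u-p\|$.
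2. A *sweep* evaluates each of $U_1,\dots,U_N$ once. Its *order* is the permutation in which it does so. Evaluations of $U_0$ are not counted.
3. A *round* is a finite set of evaluations, all chosen before any of their values is known. Our algorithms evaluate $U_0$ once per round.
4. In a *mean value method*, every evaluation point and the output lie in the convex hull of $u$ and the values of the $U_i$ computed earlier. The name follows Mann [2].

Acedo and Xu [3] studied a parallel algorithm, which averages all the mappings at each step, and a cyclic algorithm, which applies them in turn. Duan and Zhao [4] added the equilibrium problem and proved strong convergence of hybrid versions of both. These theorems do not tell us which algorithm is faster, or whether the order of the mappings matters.

Sipoş [5] obtained rates of asymptotic regularity for the parallel algorithm of [3]. After $Nk$ evaluations, the usual Fejér estimate bounds the smallest residual by $O(D/\sqrt k)$ for a parallel algorithm, and by $O(D/\sqrt{Nk})$ in expectation for independent random indices. The same gap separates the deterministic and random incremental subgradient bounds of Nedić and Bertsekas [6]. For one mapping, Halpern's iteration has the optimal rate $D/k$ [7, 8]. Its randomized extension in [9] controls the residual of the average of the mappings, which is weaker than (1.3).

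Special visiting orders have long been used in tomography [10]. Orders computed from observed gradients accelerate smooth finite-sum minimization [11, 12]. We know of no published deterministic method which improves the worst-case rate $D/\sqrt k$ for (1.3).

Our main result (Theorems 3.2 and 3.3, Corollary 3.4) shows that, for mean value methods, the rate is governed by the *number of different orders*. With $r\le\min\{k,N\}$ orders fixed in advance, the best worst-case residual after $k$ sweeps lies between

$$\frac{D}{12\sqrt{rk}}\qquad\text{and}\qquad c\,\frac{\log(2N)}{\log(2N/r)}\,\frac{D}{\sqrt{rk}},\tag{1.4}$$

where $c$ is an absolute constant. Thus no choice of convex coefficients accelerates a single cyclic order. On the other hand, for $k\le\sqrt N/2$, a recursion on three vectors with an explicit list of orders has rate $D/k$. The same construction gives a deterministic incremental subgradient method with $O(\log N)$ stored vectors, whose bound for $k\ge N$ is within $O(\log N)$ of that for random sampling (Theorem 3.5).

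Section 4 shows that the lower bound in (1.4) needs the restriction to convex combinations. Section 5 proves lower bounds for all deterministic algorithms in infinite dimensions. Together, these two sections show that $Nk$ evaluations arranged in $Qk$ rounds, $1\le Q\le N$, give the optimal deterministic residual $D/k+D/\sqrt{Qk}$, up to absolute constants. The cases $Q=1$ and $Q=N$ are the parallel and cyclic ones.

## 2. Preliminaries

The standing conditions on $f$ are the customary ones. For all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is a lower semicontinuous convex function.

**Lemma 2.1** (see [1]). *A mapping $S$ satisfies (1.2) if and only if $\kappa I+(1-\kappa)S$ is nonexpansive. The two mappings have the same fixed points.*

In particular, when $C=H$, every family of nonexpansive mappings occurs as $U_1,\dots,U_N$.

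**Lemma 2.2** (see [13]). *Assume (A1)–(A4) and fix $\sigma>0$. For each $x\in H$ there is a unique $z=U_0x\in C$ with $f(z,y)+\sigma^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $U_0$ is firmly nonexpansive, and its fixed point set is $EP(f)$.*

**Lemma 2.3** (see [7, 14]). *Let $W$ be a nonexpansive self-mapping of a closed convex set in a Hilbert space, with $F(W)\neq\emptyset$. Given $s_0$ in that set, put $s^*=P_{F(W)}s_0$ and*

$$s_n=\frac1{n+1}s_0+\frac n{n+1}Ws_{n-1},\qquad n\ge1.\tag{2.1}$$

*Then $s_n\to s^*$ strongly, $\|s_n-s^*\|\le\|s_0-s^*\|$, and*

$$\|s_{n-1}-Ws_{n-1}\|\le\frac2n\|s_0-s^*\|.$$

For $1\le Q\le N$, divide $\{1,\dots,N\}$ into $Q$ groups $G_j$ of size at most $\lceil N/Q\rceil\le2N/Q$. Put $g_i=(I-U_i)/2$ and

$$A_j=I-\frac13g_0-\frac Q{3N}\sum_{i\in G_j}g_i,\qquad 
\rho_j(x)=\Big(\frac13\|g_0x\|^2+\frac Q{3N}\sum_{i\in G_j}\|g_ix\|^2\Big)^{1/2}.\tag{2.2}$$

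The weights sum to at most $1$. Hence $A_j$ is a convex combination of $I$ and the $U_i$, and is a nonexpansive self-mapping of $C$. It is computed in one round. Moreover,

$$\sum_j\rho_j(x)^2=\frac Q{12}\operatorname{Res}(x)^2.\tag{2.3}$$

**Lemma 2.4.** *Let $x,z\in C$ and $q=(z+3p)/4$. Then*

(i) $\|x-p\|^2-\|A_jx-p\|^2\ge\rho_j(x)^2\ge\|x-A_jx\|^2$;

(ii) $4\big(\|x-q\|^2-\|A_jx-q\|^2\big)\ge\rho_j(z)^2+2\langle z-A_jz,x-z\rangle$;

(iii) $|\rho_j(x)-\rho_j(z)|\le\|x-z\|$.

*Proof.* Since $U_i$ is nonexpansive, $\langle g_ix-g_iz,x-z\rangle\ge\|g_ix-g_iz\|^2$. Thus $g_i$ is nonexpansive, which gives (iii). Also,

$$\|x-z\|^2-\|x-g_ix-z\|^2\ge2\langle g_iz,x-z\rangle+2\|g_ix-g_iz\|^2-\|g_ix\|^2.$$

Average this with the weights in (2.2), using convexity of $\|\cdot\|^2$. The choice $z=p$ gives the first inequality in (i), and convexity gives the second. For general $z$, use $2\|g_ix-g_iz\|^2\ge\|g_iz\|^2-2\|g_ix\|^2$ to obtain

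$$\|x-z\|^2-\|A_jx-z\|^2\ge2\langle z-A_jz,x-z\rangle+\rho_j(z)^2-3\rho_j(x)^2.$$

Add three times the first inequality in (i). The function $\|\cdot-z\|^2+3\|\cdot-p\|^2-4\|\cdot-q\|^2$ is constant, so (ii) follows. □

## 3. Reordered Cyclic Algorithm

Choose a prime $b$ and an integer $d\ge1$ such that $Q=b^d\le N$. Let

$$1\le r\le R=\frac{b^d-1}{b-1}.$$

Label the $Q$ groups by the elements of the finite field $\mathbb F_Q$. Fix a basis $\beta_0,\dots,\beta_{d-1}$ over $\mathbb F_b$ and a generator $\omega$ of the multiplicative group. If $0\le m<Q$ has the base $b$ expansion $\sum m_\nu b^\nu$, put $[m]=\sum m_\nu\beta_\nu$. Define

$$j_{aQ+m}=\omega^a[m],\qquad 0\le a<r,\quad0\le m<Q.\tag{3.1}$$

For each $a$ this lists all the groups once, and so describes a sweep. We call these $r$ sweeps a *period*. The orders come from a Singer cycle [15], and the counting in Step 1 below is the classical block design property of finite affine spaces.

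Put $\theta_\ell=1/(4b^\ell)$ for $1\le\ell\le d$. During a period we update a state $(x,y^1,\dots,y^d)\in C^{d+1}$ by

$$\begin{aligned}
x_{t+1}&=\frac12A_{j_t}x_t+\Big(\frac12-\sum_{\ell=1}^d\theta_\ell\Big)x_t+\sum_{\ell=1}^d\theta_\ell y_t^\ell,\\
y_{t+1}^\ell&=(1-\theta_\ell)y_t^\ell+\theta_\ell x_t,
\end{aligned}\qquad 0\le t<rQ.\tag{3.2}$$

These are convex combinations, because $\sum\theta_\ell\le1/4$. The vector $y^\ell$ is a moving average of the iterates over about $b^\ell$ steps. The next lemma says that a sequence which stays near these averages has little correlation with any function of the current group.

**Lemma 3.1.** *Let $x_t\in H$, $0\le t<rQ$, be arbitrary. Let $y_t^\ell$ satisfy the second line of (3.2), with arbitrary initial values, and put*

$$\mathcal E_\ell=\theta_\ell\sum_{t<rQ}\|x_t-y_t^\ell\|^2,\qquad\mathcal E=\sum_{\ell=1}^d\mathcal E_\ell .$$

*If $\varphi:\mathbb F_Q\to H$ has mean $\bar\varphi$ and $\Phi=(\sum_j\|\varphi(j)\|^2)^{1/2}$, then*

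$$\Big|\sum_{t<rQ}\langle\varphi(j_t)-\bar\varphi,x_t\rangle\Big|\le4\Phi\sqrt{dQ\mathcal E}.\tag{3.3}$$

*Proof.* Subtracting the mean does not increase $\Phi$, so assume $\bar\varphi=0$. Regard $\mathbf x=(x_t)$ and $\boldsymbol\varphi=(\varphi(j_t))$ as vectors of $H^{rQ}$. For $0\le\ell\le d$, divide the period into consecutive blocks of length $b^\ell$, and let $E_\ell$ replace a sequence by its mean on each block. The $E_\ell$ are orthogonal projections with decreasing ranges, $E_0=I$, and $E_d\boldsymbol\varphi=0$.

*Step 1.* We prove that

$$\|E_\ell\boldsymbol\varphi\|^2\le\frac{b^{d-\ell}-1}{b-1}\Phi^2.\tag{3.4}$$

The left side increases with $r$, so we may take $r=R$. Let $V_\ell$ be the $\mathbb F_b$-span of $\beta_0,\dots,\beta_{\ell-1}$. In sweep $a$, the labels of a block form a coset of $\omega^aV_\ell$. Hence distinct labels $j,j'$ share a block exactly when $\omega^{-a}(j-j')\in V_\ell$.

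Since $\omega^R$ generates $\mathbb F_b^\times$, the elements $\omega^{-a}(j-j')$, $0\le a<R$, represent every one-dimensional subspace once. So $j$ and $j'$ share a block in exactly $\lambda=(b^\ell-1)/(b-1)$ sweeps. Expanding the squares gives

$$\|E_\ell\boldsymbol\varphi\|^2=b^{-\ell}\sum_{\text{blocks }J}\Big\|\sum_{t\in J}\varphi(j_t)\Big\|^2=b^{-\ell}\Big((R-\lambda)\Phi^2+\lambda\Big\|\sum_j\varphi(j)\Big\|^2\Big).$$

The last sum vanishes, and (3.4) follows.

*Step 2.* We prove that, for $1\le\ell\le d$,

$$\|\mathbf x-E_\ell\mathbf x\|\le\tfrac52\sqrt{b^\ell\mathcal E_\ell}.\tag{3.5}$$

Let $J$ be a block of length $b^\ell$ with first element $t_0$, and put $e_J=(\sum_{t\in J}\|x_t-y_t^\ell\|^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\|y_t^\ell-y_{t_0}^\ell\|\le\theta_\ell b^{\ell/2}e_J$ for $t\in J$. Therefore

$$\Big(\sum_{t\in J}\|x_t-y_{t_0}^\ell\|^2\Big)^{1/2}\le(1+\theta_\ell b^\ell)e_J=\tfrac54e_J.$$

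Replacing $y_{t_0}^\ell$ by the mean of $x_t$ on $J$ does not increase the left side. Since $\sum_Je_J^2=4b^\ell\mathcal E_\ell$, we obtain (3.5).

*Step 3.* By orthogonality,

$$\langle\boldsymbol\varphi,\mathbf x\rangle=\sum_{\ell=1}^d\big\langle(E_{\ell-1}-E_\ell)\boldsymbol\varphi,\ \mathbf x-E_\ell\mathbf x\big\rangle .$$

By (3.4), $\|(E_{\ell-1}-E_\ell)\boldsymbol\varphi\|^2\le\|E_{\ell-1}\boldsymbol\varphi\|^2\le2b^{d-\ell}\Phi^2$. Together with (3.5), this yields

$$|\langle\boldsymbol\varphi,\mathbf x\rangle|\le\frac5{\sqrt2}\,\Phi\sqrt Q\sum_{\ell=1}^d\sqrt{\mathcal E_\ell}\le4\Phi\sqrt{dQ\mathcal E}.\qquad\square$$

**Theorem 3.2.** *Let $S_1,\dots,S_N:C\to C$ be $\kappa$-strict pseudocontractions, let $f$ satisfy (A1)–(A4), and assume $F\ne\emptyset$. Choose $b,d,r$ as above. Let $W:C^{d+1}\to C^{d+1}$ send the initial state of (3.2) to its final state. Generate $\{s_n\}$ by (2.1) from $s_0=(u,\dots,u)$, and let $z_n$ be the mean of the points $x_0,\dots,x_{rQ-1}$ met in computing $Ws_{n-1}$.*

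*Then $\{z_n\}$ converges strongly to $P_Fu$. The point $z_n$ is obtained by a mean value method in $k=rn$ sweeps with at most $r$ orders, and*

$$\operatorname{Res}(z_n)\le\frac{66(d+1)D}{\sqrt{rk}}.\tag{3.6}$$

*Proof.* Give $H^{d+1}$ its usual Hilbert norm, and write $\hat q=(q,\dots,q)$ for $q\in H$.

*Step 1.* We show that one step $s\mapsto s^+$ of (3.2), with $s=(x,y^1,\dots,y^d)$ and label $j$, is nonexpansive, and that for every $q\in H$

$$\|s-\hat q\|^2-\|s^+-\hat q\|^2\ge\frac12\big(\|x-q\|^2-\|A_jx-q\|^2\big)+\sum_\ell\theta_\ell\|x-y^\ell\|^2.\tag{3.7}$$

Put $e_\ell=x-y^\ell$ and $\mu_\ell=2\theta_\ell$, and define the linear mapping

$$Ms=\Big(x-\sum_\ell\mu_\ell e_\ell,\ y^1+\mu_1e_1,\ \dots,\ y^d+\mu_de_d\Big).$$

Since $\sum\mu_\ell\le1/2$, we have

$$\|s\|^2-\|Ms\|^2=2\sum\mu_\ell\|e_\ell\|^2-\Big\|\sum\mu_\ell e_\ell\Big\|^2-\sum\mu_\ell^2\|e_\ell\|^2\ge\sum\mu_\ell\|e_\ell\|^2.$$

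Thus $M$ is nonexpansive. It fixes $\hat q$, so the same estimate holds for squared distances from $\hat q$. Both claims now follow from

$$s^+=\tfrac12(A_jx,y^1,\dots,y^d)+\tfrac12Ms$$

and convexity.

*Step 2.* We show that $z_n\to p$.

By Step 1, $W$ is nonexpansive. Clearly it fixes $\hat q$ for every $q\in F$. Conversely, let $Ws=s$. Sum (3.7) over the period with $q=p$ and use Lemma 2.4(i). This gives $x_t=y_t^\ell$ and $\rho_{j_t}(x_t)=0$ for all $t$ and $\ell$. Hence the state is constant and has the form $\hat x$. Every group is visited, so $x\in F$ by (2.3).

Thus $F(W)=\{\hat q:q\in F\}$, and the projection of $s_0$ onto this set is $\hat p$. Lemma 2.3 gives $s_n\to\hat p$. By Step 1, $\|z_n-p\|\le\|s_{n-1}-\hat p\|\to0$.

*Step 3.* We bound the decrease of squared distance during the $n$th period.

Put $s=s_{n-1}$, $z=z_n$, $q=(z+3p)/4$ and $B=(d+1)D^2/n$. All components of all states lie in the ball of radius $D$ about $p$. In particular $\|q-p\|\le D/4$. Lemma 2.3 gives $\|s-Ws\|\le2\sqrt{d+1}\,D/n$. Factoring the differences of squares, we obtain

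$$\|s-\hat p\|^2-\|Ws-\hat p\|^2\le4B,\qquad\|s-\hat q\|^2-\|Ws-\hat q\|^2\le5B.\tag{3.8}$$

The first inequality, (3.7) and Lemma 2.4(i) show that $\mathcal E\le4B$ in this period.

*Step 4.* We prove (3.6).

Put $X=(\sum_j\rho_j(z)^2)^{1/2}$ and $\varphi(j)=z-A_jz$. Then $\Phi\le X$ by Lemma 2.4(i). Since $z$ is the mean of the $x_t$ and each label occurs $r$ times,

$$\sum_t\langle\varphi(j_t),x_t-z\rangle=\sum_t\langle\varphi(j_t)-\bar\varphi,x_t\rangle.\tag{3.9}$$

Sum (3.7) at the point $q$ of Step 3 and multiply by $8$. Lemma 2.4(ii), Lemma 3.1 and (3.8) give

$$40B\ge rX^2+2\sum_t\langle\varphi(j_t),x_t-z\rangle\ge rX^2-16X\sqrt{dQB}.$$

As $r\le dQ$, it follows that $(rX)^2\le40\,dQB+16\,rX\sqrt{dQB}$. Hence $rX\le19\sqrt{dQB}$. By (2.3),

$$\operatorname{Res}(z)=\sqrt{12/Q}\;X\le\frac{19\sqrt{12\,d(d+1)}\,D}{r\sqrt n}.$$

Since $r\sqrt n=\sqrt{rk}$ and $19\sqrt{12}<66$, the proof is complete. □

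Apart from $u$ and running sums, the algorithm stores only the $d+1$ vectors of its state. The next theorem shows that its dependence on $r$ and $k$ cannot be improved by any mean value method, whatever its storage.

**Theorem 3.3.** *Let $N\ge2$ and $k\ge1$, and let $\pi_1,\dots,\pi_r$ be orders of $\{1,\dots,N\}$. There is a problem with $C=H=\mathbb R^{r+1}$, $f=0$ and $D=1$, in which $U_1,\dots,U_N$ are projections onto polyhedral cones, with the following property. If a mean value method makes $k$ sweeps, each in one of these orders, then its output $z$ satisfies*

$$\operatorname{Res}(z)\ge\frac1{12\sqrt{rk}}.$$

*The convex coefficients and the choice among the $r$ orders may depend on the problem in any way.*

*Proof.* *Step 1.* We construct the problem.

Put $\xi_{ia}=1$ if $i$ is among the first $\lceil N/2\rceil$ indices of $\pi_a$. Otherwise put $\xi_{ia}=-\lceil N/2\rceil/\lfloor N/2\rfloor$. The vectors $\xi_i=(\xi_{ia})_a\in\mathbb R^r$ satisfy $\sum_i\xi_i=0$ and $1\le|\xi_{ia}|\le2$. With $\alpha=(8k)^{-1/2}$, define

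$$K_i=\big\{(v,\tau)\in\mathbb R^r\times\mathbb R:\ \|v\|_\infty\le\alpha\tau,\ \ \langle\xi_i,v\rangle\ge\alpha\tau\big\}.$$

Take $U_i=P_{K_i}$ and $u=(0,1)$. Here $U_0=I$. Summing the second constraint over $i$ shows that $F=\{0\}$, so $D=1$.

The convex set

$$Z=\{(v,\tau):\|(v,\tau)\|\le1,\ \|v\|_\infty\le\alpha\}$$

contains $u$ and is mapped into itself by each $U_i$. It therefore contains every point available to the method.

*Step 2.* We show that the output $z=(v,\tau)$ has $\tau\ge1/2$.

Consider either half of a sweep with order $\pi_a$. All cones visited in it contain $w=(\pm\alpha e_a,1)$, where $e_a$ is the $a$th coordinate vector and the sign is positive for the first half. For such a cone, $x-P_{K_i}x$ lies in the polar cone, so $\langle P_{K_i}x,w\rangle\ge\langle x,w\rangle$. Consequently the minimum of $\langle\cdot,w\rangle$ over the available convex hull does not decrease during this half.

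On $Z$, the functional $\langle\cdot,w\rangle$ differs from the last coordinate by at most $\alpha^2$. So the minimum of the last coordinate decreases by at most $2\alpha^2$ in each half. There are $2k$ halves, and hence $\tau\ge1-4k\alpha^2=1/2$.

*Step 3.* The second constraint of $K_i$ gives

$$\|z-U_iz\|\ge\frac{\alpha\tau-\langle\xi_i,v\rangle}{\sqrt{4r+\alpha^2}}.$$

Averaging over $i$, we obtain

$$\operatorname{Res}(z)\ge\frac{\alpha}{2\sqrt{4r+\alpha^2}}=\frac1{2\sqrt{32rk+1}}\ge\frac1{12\sqrt{rk}}.\qquad\square$$

Let $\mathcal M(N,k,r)$ be the infimum of the worst-case value of $\operatorname{Res}(z)/D$, taken over all mean value methods making $k$ sweeps with at most $r$ orders fixed in advance.

**Corollary 3.4.** *There is an absolute constant $c$ such that, for $N\ge2$ and $1\le r\le\min\{k,N\}$,*

$$\frac1{12\sqrt{rk}}\le\mathcal M(N,k,r)\le\frac{c\Lambda}{\sqrt{rk}},\qquad\Lambda=\frac{\log(2N)}{\log(2N/r)}.$$

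*The upper bound is attained with $O(\Lambda)$ stored vectors. If $r\le N^{1-\delta}$ with $0<\delta\le1$, then $\Lambda\le1/\delta$.*

*Proof.* The lower bound is Theorem 3.3.

Suppose first that $r\le N/4$. Let $b$ be the largest prime not exceeding $\sqrt{N/r}$. Bertrand's postulate gives $b^2\ge2b\ge\sqrt{N/r}$. Let $d$ be the least positive integer with $b^{d-1}\ge r$. Then $r\le R$, $b^d\le rb^2\le N$, and

$$d\le2+\frac{4\log r}{\log(N/r)}=O(\Lambda).$$

Apply Theorem 3.2 with $n=\lfloor k/r\rfloor\ge k/(2r)$.

If $r>N/4$, take $b=2$ and $d=\lfloor\log_2N\rfloor=O(\Lambda)$. Then $R\ge N/4$, and the same argument applies with $\min\{r,R\}\ge r/4$ orders.

The last assertion follows from $\log(2N/r)\ge\delta\log(2N)$. □

For $r$ comparable with $N$, the two bounds differ by a factor of order $\log N$. We do not know whether this factor can be removed.

The recursion (3.2) also treats an equilibrium problem given as a finite sum, using subgradients in place of resolvents.

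**Theorem 3.5.** *Let $f=N^{-1}\sum_{i=1}^Nf_i$, where each $f_i:C\times C\to\mathbb R$ satisfies (A1) and (A2). Suppose that, for some $L>0$ and all $x,y\in C$, the function $f_i(x,\cdot)$ has a subgradient at $y$ of norm at most $L$. Let $\zeta_i(x)$ be such a subgradient at $y=x$. Choose $b,d,r$ as above, $n\ge1$ and $D_0>0$, and replace $A_j$ in (3.2) by*

$$A_jx=P_C\Big(x-\gamma\frac QN\sum_{i\in G_j}\zeta_i(x)\Big),\qquad\gamma=\frac{D_0}{4LQ\sqrt n}.$$

*Run $n$ consecutive periods from $(u,\dots,u)$, without (2.1). Put $k=rn$, and let $z$ be the mean of the $kQ$ evaluation points. Then*

$$f(y,z)\le\frac{8(d+1)LD_0}{\sqrt{rk}}\qquad\text{for all }y\in C\text{ with }\|y-u\|\le D_0.\tag{3.10}$$

*Proof.* Fix $y$ and put $h_j=(Q/N)\sum_{i\in G_j}f_i$, so that $\sum_jh_j=Qf$. Choose a subgradient $\varphi(j)$ of $h_j(y,\cdot)$ at $z$ with $\|\varphi(j)\|\le2L$. Nonexpansiveness of $P_C$, together with (A1) and (A2), gives

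$$\begin{aligned}\tfrac12\big(\|x-y\|^2-\|A_jx-y\|^2\big)&\ge-\gamma h_j(x,y)-2\gamma^2L^2\\
&\ge\gamma h_j(y,x)-2\gamma^2L^2\\
&\ge\gamma h_j(y,z)+\gamma\langle\varphi(j),x-z\rangle-2\gamma^2L^2.\end{aligned}$$

Let $\mathcal E^*$ be the sum of $\mathcal E$ over the $n$ periods. Identity (3.9) holds for the whole run. Applying Lemma 3.1 in each period, with $\Phi\le2L\sqrt Q$, we obtain

$$\gamma\Big|\sum_t\langle\varphi(j_t),x_t-z\rangle\Big|\le8\gamma LQ\sqrt{dn\mathcal E^*}\le\mathcal E^*+16\gamma^2L^2Q^2dn.$$

The proof of (3.7) used no property of $A_j$. Sum it with $q=y$. Since $kQ\le nQ^2$,

$$\gamma kQ\,f(y,z)\le(d+1)\big(D_0^2+16\gamma^2L^2Q^2n\big)=2(d+1)D_0^2.$$

This is (3.10). □

Take $f_i(x,y)=\psi_i(y)-\psi_i(x)$, where the $\psi_i$ are convex and $L$-Lipschitz on $H$. If their average has a minimizer over $C$ within distance $D_0$ of $u$, then (3.10) bounds the objective error at $z$. The parameters of Corollary 3.4 give the error $O(LD_0\log N/\sqrt{Nk})$ for $k\ge N$. The bound of [6] for a fixed cyclic order is $O(LD_0/\sqrt k)$.

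## 4. Reflected Cyclic Algorithm

We now keep one order, but allow negative coefficients and one stored vector for each group. The reflection in the diagonal used below is familiar from product space splitting [16]. A different cyclic scheme with stored vectors, designed for sums of monotone operators, appears in [17].

Reflections may leave $C$, so in this section we replace $U_i$ by $U_iP_C$ for $0\le i\le N$. The fixed point sets do not change, and (2.3) and Lemma 2.4 then hold on all of $H$. Since $\|P_Cx-U_iP_Cx\|\le\|x-U_iP_Cx\|$, we have $\operatorname{Res}(P_Cx)\le\operatorname{Res}(x)$.

Let $1\le Q\le N$ be arbitrary, and label the groups $1,\dots,Q$. Given $(x,c_1,\dots,c_Q)\in H^{Q+1}$, put $w_0=x$ and compute

$$v_j=\frac{Qw_{j-1}+c_j}{Q+1},\qquad w_j=A_jv_j,\qquad c_j'=2v_j-c_j,\qquad j=1,\dots,Q.\tag{4.1}$$

With a bar denoting the mean over $j$, define

$$V(x,c_1,\dots,c_Q)=(w_Q,\ 2\bar c'-c_1',\ \dots,\ 2\bar c'-c_Q').\tag{4.2}$$

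One evaluation of $V$ is one sweep, made in $Q$ rounds.

**Theorem 4.1.** *Let $S_1,\dots,S_N:C\to C$ be $\kappa$-strict pseudocontractions, let $f$ satisfy (A1)–(A4), and assume $F\ne\emptyset$. Generate $\{s_k\}$ by (2.1) with $W=V$ and $s_0=(u,\dots,u)$. Put $z_k=P_C\bar v$, where the $v_j$ are those met in computing $Vs_{k-1}$. Then $\{z_k\}$ converges strongly to $P_Fu$, and*

$$\operatorname{Res}(z_k)\le\frac{6D}k+\frac{9D}{\sqrt{Qk}}.\tag{4.3}$$

*Proof.* Give $H^{Q+1}$ the Hilbert norm defined by

$$\|(x,c)\|_*^2=\|x\|^2+\frac1{2Q}\sum_j\|c_j\|^2.$$

*Step 1.* We show that $V$ is nonexpansive and that

$$\|s-\hat p\|_*^2-\|Vs-\hat p\|_*^2\ge\sum_j\Big(\rho_j(v_j)^2+\frac{\|c_j-v_j\|^2}{Q^2}\Big).\tag{4.4}$$

If $v=(Qw+c)/(Q+1)$ and $e=c-v$, then $w=v-e/Q$. Expanding the squares gives

$$\|w\|^2+\frac{\|c\|^2}{2Q}-\|v\|^2-\frac{\|2v-c\|^2}{2Q}=\frac{\|e\|^2}{Q^2}.$$

So the linear mapping $(w,c)\mapsto(v,2v-c)$ is nonexpansive for these weights, and it fixes $(p,p)$. The mapping $V$ is composed of such mappings, the $A_j$ acting on the first component, and the isometry $(c'_j)\mapsto(2\bar c'-c_j')$. All of them fix $\hat p$. The claims now follow from Lemma 2.4(i).

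*Step 2.* We show that $z_k\to p$.

If $Vs=s$, then (4.4) gives $c_j=v_j=w_{j-1}=w_j$ and $\rho_j(v_j)=0$ for all $j$. Hence $F(V)=\{\hat q:q\in F\}$. Lemma 2.3 gives $s_k\to\hat p$, and $z_k\to p$ by continuity.

*Step 3.* We prove (4.3).

Put $s=s_{k-1}$. Since $\|s_0-\hat p\|_*^2=3D^2/2$, Lemma 2.3 and (4.4) give

$$\|s-Vs\|_*^2\le\frac{6D^2}{k^2},\qquad\sum_j\rho_j(v_j)^2\le2\|s-Vs\|_*\,\|s_0-\hat p\|_*\le\frac{6D^2}k.$$

The mapping $V$ changes $c_j$ by $2(\bar c'-v_j)$. Therefore

$$\sum_j\|v_j-\bar v\|^2\le\sum_j\|v_j-\bar c'\|^2\le\frac Q2\|s-Vs\|_*^2\le\frac{3QD^2}{k^2}.$$

By (2.3), Lemma 2.4(iii) and Minkowski's inequality,

$$\operatorname{Res}(z_k)\le\operatorname{Res}(\bar v)\le\sqrt{\frac{12}Q}\Big(\sqrt{\frac6k}+\frac{\sqrt{3Q}}k\Big)D.$$

This implies (4.3). □

## 5. Parallel Algorithm and General Lower Bounds

In this section a deterministic algorithm is any rule which selects its indices, evaluation points and output from the values already observed. Its storage and arithmetic are unrestricted, so hybrid methods are included.

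The proofs use the resisting oracle of Nemirovski and Yudin [18]. The first example is related to the shift used in [8]. The second adapts the chain construction of Woodworth and Srebro [19].

**Theorem 5.1.** *Let $H$ be infinite-dimensional, $C=H$, $f=0$, $N\ge2$ and $D>0$. For every deterministic algorithm, the following hold.*

(i) *If it uses at most $m\ge1$ rounds, then some problem with $\operatorname{dist}(u,F)=D$ makes its output satisfy $\operatorname{Res}(z)\ge D/\sqrt{3m}$.*

(ii) *If it uses at most $Nk$ evaluations, where $k\ge1$ is an integer, then some such problem makes its output satisfy $\operatorname{Res}(z)\ge D/(18k)$.*

*In both cases the mappings can be taken affine.*

*Proof.* *Step 1.* We reduce to Euclidean examples.

By translation and scaling, it suffices to take $u=0$ and any convenient $D$. We define nonexpansive affine mappings $B_i$ on a Euclidean space and put $U_i=EB_iE^*$, where $E$ is a linear isometry into $H$. Then $U_i$ is nonexpansive, $F=E(\bigcap F(B_i))$, and

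$$\|z-U_iz\|\ge\|E^*z-B_iE^*z\|.$$

The images $e_l$ of the coordinate vectors are chosen during the run. Each is a unit vector orthogonal to those already chosen and to all evaluation points submitted so far. Those still missing at the end are also chosen orthogonal to the output.

*Step 2.* We prove (i).

Put $n=m+1$. On $\mathbb R^n\times\mathbb R$ define

$$B_i(x_1,\dots,x_n,y)=\big(1,x_1,\dots,x_{n-1},\ \pm(1-x_n)\big),$$

with the positive sign for $\lfloor N/2\rfloor$ indices and the negative sign for the others. These mappings are nonexpansive. Their only fixed point is $(1,\dots,1,0)$, so $D=\sqrt n$.

Fix the direction of $y$ at the start, and choose $e_l$ once the points of round $l$ have been submitted. These points have $x_l=\dots=x_n=0$, so the answers involve only directions already chosen. The output has $x_n=0$. Each sign occurs at least $N/3$ times, and hence

$$\operatorname{Res}(z)^2\ge\frac{(y-1)^2+(y+1)^2}3\ge\frac23=\frac{2D^2}{3(m+1)}\ge\frac{D^2}{3m}.$$

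*Step 3.* We prove (ii).

Put $n=6k+1$ and work in $\mathbb R^n$. Let *link* $1$ be the operation replacing $x_1$ by $1$. For $2\le l\le n$, let link $l$ interchange $x_{l-1}$ and $x_l$.

Choose two disjoint sets of $\nu=\lfloor N/2\rfloor$ indices, one for the odd links and one for the even links. Each link will have some *owners* in its set, and $B_i$ performs all the links owned by $i$. Links of equal parity act on disjoint coordinates, so $B_i$ is nonexpansive.

Divide the evaluations into stages of length $\mu=\lceil\nu/2\rceil\ge N/6$. The owners of link $l$ are the indices of its set not used in the first $\mu-1$ evaluations of stage $l$. This also defines the owners when the stage is incomplete or is never reached. Every link has at least $\nu-\mu+1\ge N/6$ owners. Thus the only common fixed point is $(1,\dots,1)$, and $D=\sqrt n$.

Choose $e_l$ once the $\mu$th point of stage $l$ has been submitted. All points of that stage have $x_l=\dots=x_n=0$, so later links have no effect on them. The first $\mu-1$ answers do not involve link $l$. Before the last answer is given, both $e_l$ and the owners of link $l$ are determined. All answers are therefore consistent with the final mappings.

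At most $6k$ stages occur, so the output has $x_n=0$. Writing $x_0=1$, we obtain

$$\operatorname{Res}(z)^2\ge\frac16\sum_{l=1}^n(x_l-x_{l-1})^2\ge\frac1{6n}=\frac{D^2}{6n^2}\ge\frac{D^2}{(18k)^2}.\qquad\square$$

**Corollary 5.2.** *Let $H$ be infinite-dimensional, $N\ge2$, $k\ge1$ and $1\le Q\le N$. Among deterministic algorithms using at most $Nk$ evaluations in at most $Qk$ rounds, the optimal worst-case residual is, up to absolute constants,*

$$\frac Dk+\frac D{\sqrt{Qk}}.$$

*Proof.* Combine Theorems 4.1 and 5.1. □

When $f=0$ and $C=H$, the parallel hybrid algorithms of [4] use one round per sweep. Their worst-case residual after $k$ sweeps is therefore at least $D/\sqrt{3k}$. By contrast, Corollary 3.4 with $r=\min\{k,N\}$ shows that the reordered algorithm is optimal among all deterministic algorithms up to a factor $O(1/\delta)$ when $k\le N^{1-\delta}$, and up to a factor $O(\log N)$ for every $k$.

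## References

[1] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.

[2] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[3] G. L. Acedo and H. K. Xu, "Iterative methods for strict pseudo-contractions in Hilbert spaces," *Nonlinear Analysis*, vol. 67, pp. 2258–2271, 2007.

[4] P. Duan and J. Zhao, "Strong convergence theorems by hybrid methods for strict pseudocontractions and equilibrium problems," *Fixed Point Theory and Applications*, vol. 2010, Article ID 528307, 2010.

[5] A. Sipoş, "Effective results on a fixed point algorithm for families of nonlinear mappings," arXiv:1606.03895, 2016.

[6] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM Journal on Optimization*, vol. 12, pp. 109–138, 2001.

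[7] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[8] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[9] X. Cai, A. Alacaoglu, and J. Diakonikolas, "Variance reduced Halpern iteration for finite-sum monotone inclusions," arXiv:2310.02987, 2023.

[10] G. T. Herman and L. B. Meyer, "Algebraic reconstruction techniques can be made computationally efficient," *IEEE Transactions on Medical Imaging*, vol. 12, pp. 600–609, 1993.

[11] A. Mohtashami, S. Stich, and M. Jaggi, "Characterizing & finding good data orderings for fast convergence of sequential gradient methods," arXiv:2202.01838, 2022.

[12] Y. Lu, W. Guo, and C. De Sa, "GraB: finding provably better data permutations than random reshuffling," in *Advances in Neural Information Processing Systems*, vol. 35, 2022.

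[13] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[14] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[15] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Transactions of the American Mathematical Society*, vol. 43, pp. 377–385, 1938.

[16] J. E. Spingarn, "Partial inverse of a monotone operator," *Applied Mathematics and Optimization*, vol. 10, pp. 247–265, 1983.

[17] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Mathematical Programming*, vol. 201, pp. 231–262, 2023.

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.
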